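# On Reversible Markov Chains That Are Near-Optimal for All Functions at Once, up to an Additive $O(1/\pi_{\min})$ Term

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Peskun ordering certifies that one reversible chain has smaller asymptotic variance than another for every function. On a graph it generally has no greatest element, and its maximal elements can be very inefficient. We prove that an approximately best chain nevertheless exists. For every connected graph, positive target distribution $\pi$ and $\varepsilon\in(0,1]$, there is one $\pi$-reversible chain $\mathbf P$ on the graph such that**
$$\sigma^2(\mathbf P,f)\le(1+\varepsilon)\,\sigma^2(\mathbf Q,f)+O(\varepsilon^{-3}/\pi_{\min})\,\mathrm{Var}_\pi(f)$$
**for every function $f$ and every irreducible $\pi$-reversible chain $\mathbf Q$ on the graph, including one designed for $f$. The chain solves a semidefinite program of polynomial size. For the uniform target on $n$ nodes and fixed $\varepsilon$, the additive coefficient is $O(n)$. This is optimal in the worst case, whereas all Peskun improvements of the standard Metropolis-Hastings chains can require $\Omega(n^2)$. In the same setting, with unrestricted message size and local computation, such a chain can be built in $O(\sqrt n\log n)$ communication rounds regardless of the diameter, and deterministic algorithms need $\Omega(\sqrt n)$ rounds.**

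## I. Introduction

**Motivation:** A random walk on a network is usually configured once and then used to estimate many quantities, most of them unknown at design time. One would like a single walk that is efficient for all of them. Lee and Eun [1] approached this goal through the Peskun ordering [2]. Their distributed algorithms turn the self-transitions of the Metropolis-Hastings (MH) chain into moves, until no transition probability can be raised without lowering another.

The resulting chain is maximal in a partial order, which says little about the chains that are incomparable with it. The obstacle is that each node has one unit of probability to divide among its edges, and different functions call for different divisions. How much must be lost by committing to one division before the function is known? For slowly mixing functions, we show that the loss is negligible on every graph.

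**Related Work:** Mira [3] and Neal and Rosenthal [4] study exact efficiency dominance between two chains and give conditions under which a chain is undominated. The best reversible chain for one specified function is studied in [5], [6]. The fastest mixing Markov chain (FMMC) [7] protects the worst-case function, and gives no guarantee relative to the optimum for any other.

The closest comparison with chains chosen *after* the test function arises in Cheeger inequalities for the FMMC [8]–[10]. Their dimension reduction step loses a factor $O(\log d_{\max})$, where $d_{\max}$ is the maximum degree, and concerns the spectral gap alone. Oblivious routing also seeks one design for all demands, and a single electrical routing is $O(\log n)$-competitive for congestion [11]. There the capacities are given, whereas here their allocation is what must be chosen obliviously. We know of no earlier function-by-function guarantee with a constant factor and a linear additive term on general graphs.

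Several of our tools come from other areas. Lemma 3 is a form of Serre's inequality for tensors supported on graphs [12], which we prove using Maxwell's reciprocal figures [13]. The bandwidth equation in Lemma 5 is modeled on one used by Biane in free probability [14]. The idea that harmonic maps on low-dimensional spaces have rank-one gradients is familiar from Hino's work on fractals [15]. Our distributed algorithm averages solutions over the random partitions of [16], in the manner of local algorithms for linear programs [17].

**Contributions:** Theorem 1 constructs one reversible chain that competes with all reversible chains on the graph, for all functions and all eigenvalues simultaneously. For the uniform target, fix a threshold $t$ and consider all functions whose best achievable asymptotic variance is at least $t\,\mathrm{Var}_\pi(f)$.

- If $t\ge n$, one chain is within a factor $1+O((n/t)^{1/4})$ of optimal for all of them.
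- If $t\le n$, one chain is within a factor $O(n/t)$, and this order cannot be improved in general.

Thus $n$ is the time scale beyond which tailoring the chain to the function stops helping. Theorem 2 gives the distributed construction. Theorem 3 gives lower bounds on the additive term, on Peskun improvements of the MH chain, and on the number of rounds.

## II. Preliminaries

Let $G=(\mathcal N,\mathcal E)$ be a connected undirected graph with $n\ge2$ nodes. Let $\pi$ be a positive distribution on $\mathcal N$, and put $\Pi=\mathrm{diag}(\pi)$ and $N=1/\pi_{\min}\ge n$. We write $\Omega_\pi$ for the set of $\pi$-reversible transition matrices that move only along edges of $G$ or stay in place.

We identify $\mathbf P\in\Omega_\pi$ with its edge weights $w_{uv}=\pi_uP_{uv}$. These range over the polytope of *feasible* weights,
$$w\ge0,\qquad \sum_{e\ni v}w_e\le\pi_v\quad(v\in\mathcal N).$$
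For $e=uv$, let $\chi_e$ be the vector with entries $1$ at $u$, $-1$ at $v$ and $0$ elsewhere. The Laplacian is $L_w=\sum_ew_e\chi_e\chi_e^{\mathsf T}$. The Dirichlet form of a scalar or vector-valued function $g$ is
$$\mathcal D_{\mathbf P}(g)=\mathcal D_w(g)=\sum_{uv\in\mathcal E}w_{uv}|g_u-g_v|^2 .$$

The asymptotic variance is $\sigma^2(\mathbf P,f)=\lim_{t\to\infty}t^{-1}\mathrm{Var}\sum_{s=1}^tf(X_s)$. We always center $f$, so that $\mathrm{Var}_\pi(f)=\|f\|_\pi^2$. Define
$$\mathcal V(\mathbf P,f)=\sup_g\{2\langle f,g\rangle_\pi-\mathcal D_{\mathbf P}(g)\}.$$
This is finite for all centered $f$ exactly when $\mathbf P$ is irreducible. In that case [4],
$$\mathcal V(\mathbf P,f)=\langle f,(I-\mathbf P)^{-1}f\rangle_\pi,\qquad \sigma^2(\mathbf P,f)=2\mathcal V(\mathbf P,f)-\mathrm{Var}_\pi(f).\tag{1}$$
The eigenvalues of $\mathbf P$ are $1=\lambda_1(\mathbf P)\ge\dots\ge\lambda_n(\mathbf P)$.

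A *Peskun improvement* of $\mathbf P$ is a chain in $\Omega_\pi$ whose off-diagonal entries are at least those of $\mathbf P$. For uniform $\pi$, the two standard MH chains of [1] give the edge $uv$ probability $1/d_{\max}$ and $1/\max\{d_u,d_v\}$, respectively, where $d_v$ is the degree of $v$.

The symbol $\preceq$ denotes the positive semidefinite (PSD) order, and $\|\cdot\|$ without a subscript is the operator norm. For vectors $a,b$, we write $|a\wedge b|=(|a|^2|b|^2-\langle a,b\rangle^2)^{1/2}$. The notation $O(\cdot)$ hides absolute constants only.

## III. Comparing Reversible Chains: A Universal Perspective

*Definition 1 (Universal efficiency):* An irreducible chain $\mathbf P\in\Omega_\pi$ is *$(\alpha,\beta)$-universal* if
$$\sigma^2(\mathbf P,f)\le\alpha\,\sigma^2(\mathbf Q,f)+\beta\,\mathrm{Var}_\pi(f)$$
for every $f$ and every irreducible $\mathbf Q\in\Omega_\pi$. □

Peskun's theorem compares two Dirichlet forms at the same function. We instead allow the function to be smoothed before the competitor evaluates it.

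*Lemma 1:* Let $\alpha\ge1$ and $0<\kappa\le1$. Suppose that $\mathbf P\in\Omega_\pi$ and a matrix $A$ satisfy
$$\mathcal D_{\mathbf Q}(Ag)+\kappa\|g-Ag\|_\pi^2\le\alpha\,\mathcal D_{\mathbf P}(g)\quad\text{for all }g\text{ and all }\mathbf Q\in\Omega_\pi.\tag{2}$$
Then $\mathbf P$ is $(\alpha,3\alpha/\kappa)$-universal. Moreover, for every irreducible $\mathbf Q\in\Omega_\pi$ and $2\le k\le n$,
$$\frac1{1-\lambda_k(\mathbf P)}\le\alpha\left(\frac1{1-\lambda_k(\mathbf Q)}+\frac1\kappa\right).\tag{3}$$
□

*Proof:* By (2), the quantity $2\langle f,g\rangle_\pi-\mathcal D_{\mathbf P}(g)$ is at most
$$\Big[2\langle f,Ag\rangle_\pi-\tfrac1\alpha\mathcal D_{\mathbf Q}(Ag)\Big]+\Big[2\langle f,g-Ag\rangle_\pi-\tfrac\kappa\alpha\|g-Ag\|_\pi^2\Big].$$
Maximizing the brackets separately gives $\mathcal V(\mathbf P,f)\le\alpha\mathcal V(\mathbf Q,f)+\alpha\|f\|_\pi^2/\kappa$. In particular, $\mathbf P$ is irreducible. Universality follows from (1), and (3) follows from the min-max principle on centered functions. ■

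Condition (2) has a convex certificate. We seek feasible weights $w$, a stochastic matrix $A$, and $n\times n$ PSD matrices $K_v$ such that
$$\begin{aligned}A^{\mathsf T}\chi_e\chi_e^{\mathsf T}A&\preceq K_u+K_v\qquad(e=uv\in\mathcal E),\\ \sum_v\pi_vK_v+\kappa(I-A)^{\mathsf T}\Pi(I-A)&\preceq\alpha L_w.\end{aligned}\tag{4}$$
By Schur complements, this is a semidefinite program (SDP) of polynomial size. Any solution satisfies (2), since a chain $\mathbf Q$ with weights $q$ has
$$\mathcal D_{\mathbf Q}(Ag)\le\sum_{uv\in\mathcal E}q_{uv}\,g^{\mathsf T}(K_u+K_v)g\le\sum_v\pi_v\,g^{\mathsf T}K_vg.$$

To prove that (4) is feasible, it suffices to treat one embedding of the graph at a time. We identify a map $x:\mathcal N\to\mathbb R^n$ with the matrix whose rows are the points $x_v$.

*Lemma 2:* Let $1\le\alpha\le2$ and $\kappa>0$. Suppose that for every $x^\circ:\mathcal N\to\mathbb R^n$ and $\zeta>0$ there are feasible $w$, a stochastic $A$ and PSD matrices $Y_v$ such that $x'=Ax^\circ$ satisfies
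$$(x'_u-x'_v)(x'_u-x'_v)^{\mathsf T}\preceq Y_u+Y_v\qquad(uv\in\mathcal E),\tag{5}$$
$$\sum_v\pi_v\operatorname{tr}Y_v+\kappa\sum_v\pi_v|x^\circ_v-x'_v|^2\le\alpha\mathcal D_w(x^\circ)+\zeta.\tag{6}$$
Then (4) is feasible. □

*Proof:* Let $\mathcal C$ be the set of symmetric matrices $H$ such that
$$H\succeq\sum_v\pi_vK_v+\kappa(I-A)^{\mathsf T}\Pi(I-A)-\alpha L_w$$
for some feasible $w$, stochastic $A$ and PSD $K_v$ obeying the first line of (4). This set is nonempty and convex. It is closed because $w$ and $A$ range over compact sets, and the $K_v$ are bounded when $H$ is. Also, $\operatorname{tr}H\ge-2$ on $\mathcal C$, since $\operatorname{tr}L_w\le1$.

Suppose that $0\notin\mathcal C$. Then some symmetric $X$ has $\operatorname{tr}(XH)\ge1$ on $\mathcal C$. It is PSD, since $\mathcal C$ is closed under adding PSD matrices. Write $X+I/4=x^\circ x^{\circ\mathsf T}$ with $x^\circ$ invertible. Then $\operatorname{tr}(x^{\circ\mathsf T}Hx^\circ)\ge1/2$ on $\mathcal C$.

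Apply the hypothesis with $\zeta=1/4$, and set $K_v=(x^{\circ\mathsf T})^{-1}Y_v(x^\circ)^{-1}$. By (5), the first line of (4) holds. By (6), the corresponding $H\in\mathcal C$ has $\operatorname{tr}(x^{\circ\mathsf T}Hx^\circ)\le1/4$, a contradiction. ■

## IV. Main Results

*Theorem 1 (Existence of a universal chain):* There is an absolute constant $c\in(0,1]$ such that, for every connected $G$, positive $\pi$ and $\varepsilon\in(0,1]$, the SDP (4) is feasible with
$$\alpha=1+\varepsilon,\qquad\kappa=c\,\varepsilon^3\pi_{\min}.$$
Every solution gives a chain that is $(1+\varepsilon,\,O(\varepsilon^{-3}/\pi_{\min}))$-universal and satisfies (3). □

### A. Embedded Chains Rarely Bend: Key Observation

Think of the edges of an embedded graph as springs. Suppose that all springs at a node are parallel. Then every coordinate of the embedding ranks those edges in the same way, so the coordinates do not compete for the node's probability. Competition requires edges that point in different directions. The next lemma bounds the total amount of such bending by the external forces alone.

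*Lemma 3:* Let $w\ge0$ and $x:\mathcal N\to\mathbb R^d$. Put
$$\delta_{uv}=x_u-x_v,\qquad b_v=\sum_uw_{uv}(x_v-x_u),\qquad B=\sum_v|b_v|.$$
Then
$$\sum_v\sum_{e,e'\ni v}w_ew_{e'}|\delta_e\wedge\delta_{e'}|\le6B^2.$$
□

*Proof:* First let $d=2$. Draw each edge as a segment with tension $w_e|\delta_e|$. From each $x_v$ with $b_v\ne0$, draw a ray in direction $b_v$ with tension $|b_v|$. Subdivide at crossings and add tensions on overlaps. At every vertex of the resulting plane graph, the forces (tension times outgoing unit direction) sum to zero.

Assign a vector to each face, so that crossing a piece of tension $t$ along its unit normal $\nu$ adds $t\nu$. Force balance makes this assignment consistent. The jumps are normal to the pieces and nonnegative, so these vectors form the gradient of a convex piecewise affine function $\varphi$.

At a vertex $z$, the subdifferential $\partial\varphi(z)$ is a convex polygon $\mathcal K_z$. Its sides $g_i$ are the forces at $z$ rotated by a right angle. The difference body $\mathcal K_z-\mathcal K_z$ is a translate of $\sum_i[0,g_i]$, so its area is $\sum_{i<j}|g_i\wedge g_j|$. By the planar Rogers-Shephard inequality [18], this area is at most $6\,\mathrm{area}(\mathcal K_z)$. Hence the nodes located at $z$ contribute at most $12\,\mathrm{area}(\mathcal K_z)$ to our sum.

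Subdifferentials at distinct points have disjoint interiors. A large circle meets only the rays, so $\nabla\varphi$ has total variation $B$ around it. Its values there form a set of diameter at most $B/2$. By monotonicity of $\nabla\varphi$ along lines, the convex hull of that set contains every $\mathcal K_z$. The polygons therefore have total area at most $B^2/4$, and the planar sum is at most $3B^2$.

For general $d$, apply the planar bound to the points $\Gamma x_v$, where $\Gamma$ is a $2\times d$ standard Gaussian matrix, and take expectations. We have $\mathbb E|\Gamma a\wedge\Gamma b|=|a\wedge b|$, and Minkowski's inequality gives $\mathbb E(\sum_v|\Gamma b_v|)^2\le2B^2$. ■

### B. Constructing a Universal Chain

We verify the hypothesis of Lemma 2 in three steps. Lemma 4 chooses weights for which all edges at a typical node, including the unused ones, are nearly parallel. Small transverse components can still add up over many coordinates, so Lemma 5 applies a smoothing whose Jacobian has bounded trace. Lemma 6 shows that this smoothing stretches very little on average.

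Throughout this subsection we multiply $\pi$ and all weights by $N$. Thus
$$\pi_v\ge1,\qquad\sum_v\pi_v=N.$$
This does not affect (5), and only rescales $\zeta$ in (6). Fix $x^\circ$, $\zeta>0$ and $0<\eta\le1/30$, and put $\kappa=\eta^3/N$.

Given weights $w$, an embedding $x$ and *prices* $y_v\ge0$, we use the notation of Lemma 3 together with
$$\tau_{uv}=\frac{\delta_{uv}}{\sqrt{y_u+y_v}},\qquad s_v=\frac1{\pi_v}\sum_{e\ni v}w_e|\tau_e|^2,$$
$$T=\sum_v\pi_vy_v,\qquad W=\mathcal D_w(x),\qquad Z=\sum_v\pi_vy_v(1-s_v).$$
Since $\sum_v\pi_vy_vs_v=W$, we always have $T=W+Z$.

*Lemma 4:* There are feasible weights $w$, prices $y$, matrices $M_v$, and an embedding $x=A_1x^\circ$ with $A_1$ stochastic, such that:

(a) $b_v=\kappa\pi_v(x_v^\circ-x_v)$ for every $v$.

(b) Every edge $e=uv$ has $y_u+y_v>0$ and $\delta_e\delta_e^{\mathsf T}\preceq y_uM_u+y_vM_v$.

(c) $0\preceq M_v\preceq I$, and the second largest eigenvalue of $M_v$ is at most $2\eta+1-s_v$.

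(d) $s_v\le1$ for every $v$, and $Z\le\zeta N+6B^2/\eta$. □

*Proof:* For feasible $w$, let $A_1=(L_w+\kappa\Pi)^{-1}\kappa\Pi$ and $x=A_1x^\circ$. This gives (a). The maximum principle shows that $A_1$ is stochastic. Hence $|\delta_e|\le\Delta$, where $\Delta$ is the diameter of $\{x_v^\circ\}$.

Put $\bar y=\zeta+\Delta^2(1+\Delta^2/(\eta\zeta))$. Let $\mathcal Y$ be the set of $y\in[0,\bar y]^{\mathcal N}$ with $y_u+y_v\ge\zeta$ on every edge. For feasible $w$ and $y\in\mathcal Y$, define
$$S_v=\frac1{\pi_v}\sum_{e\ni v}w_e\tau_e\tau_e^{\mathsf T},\qquad M_v=\Big(I+\frac{s_vI-S_v}{\eta}\Big)^{-1},$$
$$c_e=\zeta+\tau_e^{\mathsf T}\big(y_uM_u^{-1}+y_vM_v^{-1}\big)\tau_e\qquad(e=uv).$$
For any vector $\tau$,
$$\tau^{\mathsf T}(s_vI-S_v)\tau=\frac1{\pi_v}\sum_{e'\ni v}w_{e'}|\tau\wedge\tau_{e'}|^2.\tag{7}$$
Since $s_v\le\Delta^2/\zeta$, the costs $c_e$ satisfy $\zeta+|\delta_e|^2\le c_e\le\bar y$. They are continuous in $(w,y)$.

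Consider the linear program that maximizes $\sum_ec_e\tilde w_e$ over feasible $\tilde w$. Its dual minimizes $\sum_v\pi_v\tilde y_v$ subject to $\tilde y\ge0$ and $\tilde y_u+\tilde y_v\ge c_{uv}$. Every dual optimum lies in $\mathcal Y$.

Map $(w,y)$ to the set of optimal primal-dual pairs. This correspondence has nonempty convex values. Its graph is closed, since optimality amounts to feasibility and equality of the two objectives. Kakutani's fixed point theorem therefore gives $(w,y)$ with
$$c_{uv}\le y_u+y_v\quad(uv\in\mathcal E),\qquad T=\sum_ew_ec_e.\tag{8}$$
In particular, $|\tau_e|\le1$ and $s_v\le1$.

For an edge $e=uv$, let $\theta=y_u/(y_u+y_v)$. Convexity of matrix inversion and (8) give
$$\delta_e^{\mathsf T}\big(\theta M_u+(1-\theta)M_v\big)^{-1}\delta_e\le\delta_e^{\mathsf T}\big(\theta M_u^{-1}+(1-\theta)M_v^{-1}\big)\delta_e\le y_u+y_v.$$
This is equivalent to the matrix inequality in (b).

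The matrix $S_v$ is PSD with trace $s_v$, so its second largest eigenvalue is at most $s_v/2$. Thus $M_v\preceq I$, and the second largest eigenvalue of $M_v$ is at most $(1+s_v/(2\eta))^{-1}\le2\eta+1-s_v$. This proves (c).

Finally, (7) and (8) give
$$Z=\zeta\sum_ew_e+\frac1\eta\sum_v\frac{y_v}{\pi_v}\sum_{e,e'\ni v}w_ew_{e'}|\tau_e\wedge\tau_{e'}|^2.$$
For $e,e'\ni v$ we have $|\tau_e\wedge\tau_{e'}|\le1$ and $y_v|\tau_e\wedge\tau_{e'}|\le|\delta_e\wedge\delta_{e'}|$. Since $\pi_v\ge1$, Lemma 3 proves (d). ■

Fix the objects of Lemma 4, and give node $p$ the mass $m_p=\pi_py_p/\eta^2$. For each node $v$, define $h_v>0$ by
$$\sum_p\frac{m_p}{D_{vp}}=1,\qquad D_{vp}=|x_v-x_p|^2+h_v.\tag{9}$$
The sum decreases continuously to zero as $h_v$ grows. It exceeds one for small $h_v$: if $p$ is the endpoint of larger price on an edge at $v$, then $|x_v-x_p|^2\le2y_p<m_p$. Hence $h_v$ exists and is unique. Put
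$$x'_v=\sum_p\frac{m_p}{D_{vp}}\,x_p.$$
Then $x'=Ax^\circ$ for a stochastic matrix $A$.

For nonnegative weights $a=(a_p)$, not all zero, let
$$\mathrm{Cov}(a)=\sum_pa_p(x_p-\bar x)(x_p-\bar x)^{\mathsf T},$$
where $\bar x$ is the $a$-weighted mean of the points. Replacing $\bar x$ by any other point increases this matrix in the PSD order. It follows that $\mathrm{Cov}$ is monotone in $a$. Define $J_v=2\,\mathrm{Cov}\big((m_p/D_{vp}^2)_p\big)$. Then
$$0\preceq J_v\preceq2\sum_p\frac{m_p}{D_{vp}^2}(x_p-x_v)(x_p-x_v)^{\mathsf T},\qquad\operatorname{tr}J_v\le2,\tag{10}$$
where the trace bound uses (9).

*Lemma 5:* Every node satisfies $|x'_v-x_v|^2\le T/\eta^2$. For every edge $e=uv$ there is a symmetric matrix $J_e$ such that $x'_u-x'_v=J_e\delta_e$ and
$$(1-6\eta)J_z\preceq J_e\preceq(1+6\eta)J_z\qquad(z=u,v).$$
□

*Proof:* By Jensen's inequality,
$$|x'_v-x_v|^2\le\sum_p\frac{m_p|x_p-x_v|^2}{D_{vp}}\le\sum_pm_p=\frac T{\eta^2}.$$

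For the second claim, label the endpoints so that $y_v\ge y_u$, and write $\delta=x_u-x_v$. Then $|\delta|^2\le2y_v\le2\eta^2m_v$, and $0<m_v\le h_v$ by (9). Put
$$a_p=\frac{m_p}{D_{up}D_{vp}},\qquad t=h_u-h_v+|\delta|^2.$$
Expanding the squares, and subtracting (9) at $u$ from (9) at $v$, we obtain
$$D_{up}-D_{vp}=t-2\langle x_p-x_v,\delta\rangle,\qquad\sum_pa_p(D_{up}-D_{vp})=0.\tag{11}$$

We have $\sum_pa_p|x_p-x_v|^2\le\sum_pm_p/D_{up}=1$. Also, $\sum_pa_p\ge a_v=m_v/(h_v(h_v+t))$. Applying Cauchy-Schwarz to (11) gives
$$t^2\le\frac{4|\delta|^2}{\sum_pa_p}\le8\eta^2h_v(h_v+t).$$
Since $\eta\le1/30$, this forces $|t|\le3\eta h_v$. Furthermore,
$$2|x_p-x_v||\delta|\le2\sqrt2\,\eta\,|x_p-x_v|\sqrt{h_v}\le\sqrt2\,\eta D_{vp}.$$
Hence $|D_{up}-D_{vp}|\le5\eta D_{vp}$. Both $D_{up}/D_{vp}$ and its reciprocal therefore lie in $[1-6\eta,1+6\eta]$. By monotonicity, $J_e=2\,\mathrm{Cov}(a)$ satisfies the stated bounds.

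Finally, (11) implies $D_{vp}-D_{up}=2\langle x_p-\bar x,\delta\rangle$, where $\bar x$ is the $a$-weighted mean. Thus
$$x'_u-x'_v=\sum_pa_p(D_{vp}-D_{up})(x_p-\bar x)=J_e\delta.$$
■

The bound $\operatorname{tr}J_v\le2$ alone would lose a constant factor. We remove this loss by using the force balance a second time.

*Lemma 6:* We have
$$\sum_v\pi_vy_v(\|J_v\|-1)_+=O\big(\eta T+Z+B\sqrt T/\eta\big).$$
□

*Proof:* Fix a node $v$ and a unit vector $a$. Write $z_p=x_p-x_v$ and $D_p=D_{vp}$, and define
$$X_p=\frac{z_p-2\langle a,z_p\rangle a}{D_p},\qquad k_p=\frac{2\langle a,z_p\rangle^2-D_p}{D_p^2}.$$
Then $|X_p|\le D_p^{-1/2}$ and $|k_p|\le1/D_p$. By (9) and (10),
$$a^{\mathsf T}J_va-1\le\sum_pm_pk_p.\tag{12}$$

For an edge $e=pq$, put
$$\delta=z_p-z_q,\quad\bar z=\frac{z_p+z_q}2,\quad\bar D=\frac{D_p+D_q}2,\quad k_e=\frac{2\langle a,\bar z\rangle^2-\bar D}{D_pD_q},$$
and let $\delta^\perp=\delta-\langle a,\delta\rangle a$. The identity
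$$\frac{z_p}{D_p}-\frac{z_q}{D_q}=\frac{\bar D\delta-2\langle\bar z,\delta\rangle\bar z}{D_pD_q}$$
gives, after expansion,
$$\langle\delta,X_p-X_q\rangle-|\delta|^2k_e=\frac{2\big[(\bar D-\langle a,\bar z\rangle^2)|\delta^\perp|^2-\langle\bar z,\delta^\perp\rangle^2\big]}{D_pD_q}.$$
The right side is nonnegative, because $\bar D\ge|\bar z|^2$ and $\delta^\perp$ is orthogonal to $a$. Multiplying by $w_e$ and summing by parts yields
$$\sum_ew_e|\delta_e|^2k_e\le\sum_p\langle b_p,X_p\rangle\le\sum_p\frac{|b_p|}{\sqrt{D_p}}.\tag{13}$$

We next pass from edges to nodes. By (9), $y_p\le\eta^2m_p\le\eta^2D_p$ for all $p$. Hence on an edge $pq$,
$$\big|\sqrt{D_p}-\sqrt{D_q}\big|\le|\delta|\le\eta\big(\sqrt{D_p}+\sqrt{D_q}\big).$$
It follows that $D_q/D_p=1+O(\eta)$ and $|\delta|=O(\eta)\sqrt{D_p}$. Thus $k_e=k_p+O(\eta/D_p)$ at either endpoint $p$.

Substitute $|\delta_e|^2=(y_p+y_q)|\tau_e|^2$ into (13). By (9), its left side becomes $\eta^2\big(\sum_pm_ps_pk_p+O(\eta)\big)$. Combining this with (12) and maximizing over $a$, we get
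$$(\|J_v\|-1)_+\le O(\eta)+\sum_p\frac{m_p(1-s_p)}{D_{vp}}+\frac1{\eta^2}\sum_p\frac{|b_p|}{\sqrt{D_{vp}}}.\tag{14}$$

It remains to sum over $v$. For fixed $p$, choose a node $o$ that minimizes $D_{op}$. For every $v$,
$$D_{ov}\le2|x_v-x_p|^2+2|x_o-x_p|^2+h_o\le4D_{vp}.$$
Applying (9) at $o$, and then Cauchy-Schwarz, gives
$$\sum_v\frac{m_v}{D_{vp}}\le4,\qquad\sum_v\frac{m_v}{\sqrt{D_{vp}}}\le\frac{2\sqrt T}\eta.$$
Multiply (14) by $\pi_vy_v=\eta^2m_v$ and sum over $v$. The result is at most $O(\eta T)+4Z+2B\sqrt T/\eta$. ■

*Proof of Theorem 1:* Let $v$ be an endpoint of an edge $e$, and put $E=J_e-J_v$. By Lemma 5, $E=J_v^{1/2}\tilde EJ_v^{1/2}$ for a symmetric $\tilde E$ with $\|\tilde E\|\le6\eta$. Since $\|J_v\|\le2$, we have $E^2\preceq72\eta^2J_v$. Therefore
$$\begin{aligned}J_eM_vJ_e&\preceq(1+\eta)J_vM_vJ_v+(1+1/\eta)EM_vE\\&\preceq(1+\eta)J_vM_vJ_v+144\eta J_v.\end{aligned}$$
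By Lemmas 4(b) and 5, condition (5) holds with
$$Y_v=y_v\big[(1+\eta)J_vM_vJ_v+144\eta J_v\big].$$

Lemma 4(c) and (10) give $\operatorname{tr}(J_vM_vJ_v)\le\|J_v\|^2+4(2\eta+1-s_v)$. Also, $\|J_v\|^2\le1+3(\|J_v\|-1)_+$. Hence, by Lemma 6, there is an absolute constant $C$ with
$$\sum_v\pi_v\operatorname{tr}Y_v\le T+C\big(\eta T+Z+B\sqrt T/\eta\big).\tag{15}$$

Put $\rho=\kappa\sum_v\pi_v|x^\circ_v-x_v|^2$. Lemma 4(a) has two consequences:
$$\mathcal D_w(x^\circ)=W+2\rho+\mathcal D_w(x^\circ-x)\ge W+2\rho,\qquad B^2\le\kappa N\rho=\eta^3\rho.\tag{16}$$
The second one, together with Lemma 4(d), gives
$$Z\le\zeta N+6\eta^2\rho,\qquad CB\sqrt T/\eta\le C\sqrt{\eta\rho T}\le\rho/4+C^2\eta T.$$
By Lemma 5 and the inequality $|a+b|^2\le\frac32|a|^2+3|b|^2$,
$$\kappa\sum_v\pi_v|x^\circ_v-x'_v|^2\le\tfrac32\rho+3\eta T.$$

Add this to (15) and use $T=W+Z$. The left side of (6) is at most
$$(1+O(\eta))W+\big(\tfrac74+O(\eta^2)\big)\rho+O(\zeta N).$$
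When $\eta$ is below an absolute constant, (16) bounds this by $(1+O(\eta))\mathcal D_w(x^\circ)+O(\zeta N)$.

Choose $\eta$ to be a sufficiently small absolute multiple of $\varepsilon$. Since $\zeta$ is arbitrary, Lemma 2 shows that (4) is feasible. Lemma 1 completes the proof. ■

*Remark 1:* A Peskun improvement can only increase $\mathcal D_{\mathbf P}$, so it preserves (2). Running the asynchronous algorithm of [1] from our chain therefore gives a chain that is both universal and Peskun-optimal. □

*Remark 2:* Inequality (3) holds for all $k$ at once, and $\mathbf Q$ may depend on $k$. The case $k=2$ compares $\mathbf P$ with the FMMC. For $\varepsilon\le1/2$, replacing $\mathbf P$ by $(1-\varepsilon)\mathbf P+\varepsilon I$ also keeps the spectrum at least $2\varepsilon$ away from $-1$, at the cost of a factor $1/(1-\varepsilon)$ in (3). □

### C. A Distributed Algorithm for Universal Efficiency

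We now show that a node need not see the whole graph. We use the LOCAL model: nodes have distinct identifiers and exchange messages with their neighbors in synchronous rounds. Message size and local computation are unrestricted. Node $v$ knows $\pi_v$, $N$ and $\varepsilon$. Set
$$\kappa=c\varepsilon^3/N,\qquad r=\big\lceil\sqrt{72/(\varepsilon\kappa)}\big\rceil,\qquad R=\big\lceil2r(1+\ln N)/\varepsilon\big\rceil.$$

A radius $t\in\{R+1,\dots,2R\}$ and an ordering of the nodes define a partition $\mathcal P$, in which every node joins the cluster of the first node within distance $t$ of it. The cluster containing $v$ is determined by the relative order of the nodes within distance $6R$ of $v$.

---

**Algorithm 1** Averaging Local Universal Chains (at node $v$)

1: Collect the ball of radius $6R+1$ around $v$.

2: For every radius $t$ and every ordering of this ball, find the connected component of $v$ in the subgraph induced by its cluster.

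3: On that component, with $\pi$ restricted to it, take the solution of (4) of minimum Euclidean norm for the parameters $1+\varepsilon$ and $\kappa$. Edges between clusters receive weight zero.

4: For each edge $e\ni v$, let $w_e$ be the average of its weights over all choices in Step 2.

5: Output $P_{vu}=w_{uv}/\pi_v$ for each neighbor $u$, and put the remaining probability on $v$.

---

*Theorem 2 (Properties of Algorithm 1):* For $0<\varepsilon\le1/5$, Algorithm 1 is deterministic and takes $O(\varepsilon^{-3}\sqrt N\log N)$ rounds. Its output is a $(1+4\varepsilon,\,O(\varepsilon^{-3}N))$-universal chain. □

*Proof:* Normalizing $\pi$ on a component can only increase its minimum, so Step 3 is feasible by Theorem 1. On a single node we take $A=1$. All nodes of a component select the same solution.

Let $\mathcal P$ be the partition for a uniformly random radius and ordering. Combining the solutions on its components gives feasible weights $w^{\mathcal P}$ and a block diagonal stochastic matrix $A^{\mathcal P}$. The output $w=\mathbb Ew^{\mathcal P}$ is feasible.

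Fix $g$ and a chain $\mathbf Q\in\Omega_\pi$ with weights $q$. Write $\nabla_e$ for the difference across $e$, and put $\xi=A^{\mathcal P}g-g$. Summing (2) over the components gives
$$\sum_{e\text{ uncut}}q_e(\nabla_eA^{\mathcal P}g)^2+\kappa\|\xi\|_\pi^2\le(1+\varepsilon)\mathcal D_{w^{\mathcal P}}(g).\tag{17}$$

We recall the padding argument of [16]. Fix $v$, and let $p$ be the first node in the ordering within distance $t+r$ of $v$. The ball of radius $r$ around $v$ lies in one cluster unless $t-r<\mathrm{dist}(p,v)\le t+r$. For the $j$th closest node to $v$ to play this role, $t$ must take one of $2r$ values, and that node must precede the $j-1$ closer ones. The ball is therefore cut with probability at most $\sum_{j\le n}2r/(Rj)\le\varepsilon$.

Let $\ell_v$ be the distance from $v$ to the nearest node of another cluster, or $\infty$ if there is none. Define
$$\theta_v=\min\{1,(\ell_v-1)/r\},\qquad\phi_v=\theta_v/\mathbb E\theta_v.$$
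Then $\mathbb E\theta_v\ge1-\varepsilon$ and $|\nabla_e\theta|\le1/r$. Consequently,
$$\mathbb E\phi_v=1,\qquad\phi_v\le\frac1{1-\varepsilon},\qquad|\nabla_e\phi|\le\frac6r,$$
and $\phi$ vanishes at both ends of every cut edge.

Put $A=\mathbb E[\mathrm{diag}(\phi)A^{\mathcal P}]$. With bars denoting averages over the two endpoints of $e$,
$$Ag-g=\mathbb E[\phi\xi],\qquad\nabla_eAg=\mathbb E\big[\bar\phi_e\nabla_eA^{\mathcal P}g\big]+\mathbb E\big[\bar\xi_e\nabla_e\phi\big].$$
Jensen's inequality gives $\|Ag-g\|_\pi^2\le\mathbb E\|\xi\|_\pi^2/(1-\varepsilon)$. Using also $\sum_eq_e\bar\xi_e^2\le\|\xi\|_\pi^2/2$, we obtain
$$\mathcal D_{\mathbf Q}(Ag)\le\frac{1+\varepsilon}{1-\varepsilon}\,\mathbb E\sum_{e\text{ uncut}}q_e(\nabla_eA^{\mathcal P}g)^2+\Big(1+\frac1\varepsilon\Big)\frac{18}{r^2}\,\mathbb E\|\xi\|_\pi^2.$$
The last coefficient is at most $\kappa/2$. By (17),
$$\mathcal D_{\mathbf Q}(Ag)+\frac\kappa2\|Ag-g\|_\pi^2\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\mathcal D_w(g)\le(1+4\varepsilon)\mathcal D_w(g).$$
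Lemma 1 proves universality. The number of rounds is $6R+1$. ■

## V. Evaluation on Extremal Graphs

We now examine the sharpness of these guarantees for uniform $\pi$. Two standard bounds are used. If $f$ is the centered indicator of a set $S$, testing with multiples of $f$ gives
$$\frac{\mathcal V(\mathbf P,f)}{\mathrm{Var}_\pi(f)}\ge\frac{n\,\mathrm{Var}_\pi(f)}{\sum_{u\in S,\,v\notin S}P_{uv}}.\tag{18}$$
If $j$ is a flow with net outflow $f(v)$ at each node $v$, completing the square on each edge gives
$$\mathcal V(\mathbf Q,f)\le\frac1n\sum_e\frac{j_e^2}{Q_e}.\tag{19}$$

*Theorem 3 (Lower bounds):* Let $\pi$ be uniform.

(a) For $k\ge2$ and $t\ge1$, there is a graph on $n=kt+1$ nodes on which every $(\alpha,\beta)$-universal chain has $28\alpha t+\beta\ge n-2$.

(b) For even $k\ge2$ and $t\ge3$, there is a graph on $n=kt$ nodes on which every $(\alpha,\beta)$-universal Peskun improvement of either standard MH chain has $8\alpha kn+\beta\ge n^2/8-1$.

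(c) Let $r\ge1$, $k\ge2$ and $n=2k(r+2)+1$. If a deterministic $r$-round algorithm outputs an $(\alpha,\beta)$-universal chain on every connected $n$-node graph, then $\alpha rn+\beta=\Omega(n^2/r)$. □

*Proof:* (a) Join a hub by one edge to each of $k$ disjoint cliques of size $t$. Any $\mathbf P$ gives some hub edge probability at most $1/k$. Let $f$ be the centered indicator of the corresponding clique. Then $n\mathrm{Var}_\pi(f)\ge t/2$, so (1) and (18) give $\sigma^2(\mathbf P,f)\ge(n-2)\mathrm{Var}_\pi(f)$.

Let $\mathbf Q$ give probability $1/2$ to that hub edge, $1/(2k)$ to the other hub edges, and $1/(2t)$ to clique edges. Route $f$ along the breadth-first tree from the hub. In (19), the chosen hub edge, the other hub edges, and the chosen clique each contribute at most $2t^2$ to the sum. The other cliques contribute at most $t^2$. Hence $\sigma^2(\mathbf Q,f)\le28t\,\mathrm{Var}_\pi(f)$.

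(b) Arrange $k$ cliques of size $t$ in a row, and join consecutive cliques by bridges with distinct endpoints. Under either MH chain, each bridge endpoint has $t$ edges of probability $1/t$ and no self-transition. Every Peskun improvement $\mathbf P$ thus keeps probability $1/t$ on the bridges.

Let $f=-1$ on the left half and $f=1$ on the right half, and let $g$ be the clique index. Then $\langle f,g\rangle_\pi=k/4$ and $\mathcal D_{\mathbf P}(g)=(k-1)/(tn)$. Therefore $\mathcal V(\mathbf P,f)\ge\langle f,g\rangle_\pi^2/\mathcal D_{\mathbf P}(g)\ge n^2/16$.

Let $\mathbf Q$ give probability $1/2$ to bridges, $1/4$ to edges joining two bridge endpoints in one clique, and $1/(4t)$ to all other edges. The first two types form a path of at most $2k$ edges. Route the value of $f$ at every other node directly to this path within its clique, and then along the path. Each path edge carries at most $n/2$, so (19) gives $\mathcal V(\mathbf Q,f)\le2kn+4t\le4kn$. Now apply (1).

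(c) Attach $k$ paths of $r+2$ nodes to a hub. Join a clique of size $t=k(r+2)$ by one edge to the far end of one path. The hub's output after $r$ rounds does not depend on which path is chosen. Choose a path whose hub edge receives probability at most $1/k$.

Let $f$ be the centered indicator of this path together with the clique. This set contains between $n/2$ and $3n/4$ nodes, so $\mathrm{Var}_\pi(f)\ge3/16$. By (18), $\mathcal V(\mathbf P,f)/\mathrm{Var}_\pi(f)\ge3nk/16=\Omega(n^2/r)$.

Let $\mathbf Q$ give probability $1/(2k)$ to the other hub edges, $1/(2t)$ to clique edges, and $1/2$ to all remaining edges. Route $f$ along the breadth-first tree from the hub. The sum in (19) is at most $2(r+3)n^2+2t(r+2)^2+4t^2=O(rn^2)$. Hence $\sigma^2(\mathbf Q,f)=O(rn)\mathrm{Var}_\pi(f)$, and the claim follows. ■

For bounded $\alpha$, part (a) with $t=1$ forces $\beta=\Omega(n)$, matching Theorem 1. For general $t$, the function in (a) has optimal variance $\Theta(t)\mathrm{Var}_\pi(f)$ once $t\ge2$, by (18). So the loss of order $n/t$ stated in the introduction is unavoidable.

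Part (b) with $k=2$ forces $\beta=\Omega(n^2)$ for every chain that the algorithms of [1] can reach from the standard MH chains. For general $k$, those chains have variance $\Omega(n^2)$ on the function in (b), while the chain of Theorem 1 with $\varepsilon=1$ has variance $O(kn)$.

Part (c) shows that $\alpha=O(1)$ and $\beta=O(n)$ require $\Omega(\sqrt n)$ rounds. For fixed $\varepsilon$, Theorem 2 is thus optimal up to a logarithmic factor.

## VI. Conclusion

We have shown that every connected graph carries one reversible chain whose asymptotic variance is within a factor $1+\varepsilon$ of the best reversible chain for each function, apart from an additive term $O(\varepsilon^{-3}/\pi_{\min})\mathrm{Var}_\pi(f)$. The same chain controls all relaxation times simultaneously. For the uniform target and fixed $\varepsilon$, the additive term has the optimal worst-case order, and neighborhoods of radius about $\sqrt n$ are necessary and sufficient to attain it.

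The guarantee is informative for slowly mixing functions. For faster ones, Theorem 3(a) rules out a comparable statement on general graphs. Two questions remain open. We do not know whether the dependence on $\varepsilon$ is needed, that is, whether a $(1,O(1/\pi_{\min}))$-universal chain always exists. We also do not know whether the round bound of Theorem 2 can be reached with short messages and polynomial local computation.
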